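# The Bias of Nonnegative Distribution Estimates under Local Differential Privacy: Wavelet Clipping and Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), the wavelet coefficients of a distribution on $[0,1]$ can be estimated without bias, but the resulting density must then be made nonnegative. We ask how much bias this causes in Wasserstein distance, and how much is unavoidable. For $n$ users and privacy budget $\epsilon\le1$, let $K=\epsilon\sqrt n$. We prove that if the users of a noninteractive protocol share a random seed with $R$ possible values, the minimax bias is
$$\Theta\left(\frac1K\sqrt{1+\frac{\ln K}{R}}\right).$$
Without a seed, the clipped Haar estimator of Zhao et al. is optimal. A seed of $\log_2\ln K$ bits removes the logarithm, and interaction brings no further gain. With two rounds, the optimal bias $O(1/K)$ is attained together with the best known expected error $O(\ln K/K)$.

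## 1. Introduction

An estimate of a numerical distribution is usually required to be a distribution itself. Under LDP this requirement creates a systematic error, because noise can add mass to an empty region but cannot take mass out of it. If $\hat\mu$ estimates $\mu$, we measure this error by the *bias* $W(\mathbb E\hat\mu,\mu)$, where $W$ is the Wasserstein distance. The bias is what remains after many independent releases are averaged. It is also the distance between the law of a real record and the law of a synthetic record drawn from $\hat\mu$.

**Existing solutions.** Zhao et al. [1] estimate the Haar coefficients of $\mu$ and obtain expected Wasserstein error $O(\ln n/(\epsilon\sqrt n))$. They then clip the coefficients from coarse to fine to enforce nonnegativity. Their analysis uses unbiasedness and does not cover this last step. The only earlier bounds on the bias that we know for this problem are inherited from the expected error, and have order $\ln K/K$. For root integrated squared error of the distribution function, that order is optimal even with interaction [2].

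**Our proposal.** We study the bias directly. It comes from nearly empty cells next to occupied ones. Such cells may lie at any of about $\ln K$ scales, so a fixed allocation of users must cover every scale. We instead let a shared seed choose a few scales to measure accurately, and we reweight the result. The main difficulty is to keep the reweighted output a probability measure.

Our contributions are as follows.

- We prove that the clipped estimator of [1], at depth $\lceil\log_2K\rceil$, has bias $O(\sqrt{\ln K}/K)$ and expected error $O(\ln K/K)$. No noninteractive protocol without a shared seed has bias of smaller order.
- We determine the minimax bias for every seed size, and for interactive protocols.
- We give a two-round estimator with bias $O(1/K)$ and expected error $O(\ln K/K)$.

**Roadmap.** Sections 2 and 3 set up the problem. Section 4 describes the new protocol, and Section 5 proves the bounds. Section 6 reviews related work and Section 7 concludes.

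## 2. Preliminaries

Throughout, $0<\epsilon\le1$ and $K=\epsilon\sqrt n\ge2$. The symbols $O,\Theta,\lesssim,\asymp$ hide absolute constants.

### 2.1 Local Differential Privacy

A randomizer $Q$ is $\epsilon$-LDP if $\mathrm P(Q(x)\in S)\le e^\epsilon\,\mathrm P(Q(x')\in S)$ for all $x,x',S$.

In an *$R$-seed protocol*, a public seed with at most $R$ values is drawn independently of the data. Given the seed, the users independently apply $\epsilon$-LDP randomizers, which may depend on the user and the seed. Coins that are independent across users can be included in the reports, so they do not count towards $R$.

In an *interactive protocol*, the transcript $z$ has a density $\prod_iq_i(z,x_i)$ with respect to a reference measure, where $q_i(z,x)\le e^\epsilon q_i(z,x')$. This standard factorization covers sequential protocols and blackboard protocols with total budget $\epsilon$ per user, with unlimited shared randomness.

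### 2.2 Wavelet

A *cell* of level $j$ is a dyadic interval $I\subseteq[0,1]$ of length $|I|=2^{-j}$. Cells are half-open, except at $1$. The two halves $I_-,I_+$ are the *children* of $I$. The Haar coefficient of $\mu$ on $I$ is $2^{j/2}(\mu(I_-)-\mu(I_+))$. We write $\lambda_I$ for the uniform law on $I$, and $\mu_I$ for $\mu$ conditioned on $I$.

## 3. Problem Formulation and Existing Solutions

### 3.1 Problem Formulation

The users hold independent samples from an arbitrary probability measure $\mu$ on $[0,1]$. The server outputs a probability measure $\hat\mu$. Define
$$\mathrm{Bias}=\sup_\mu W(\mathbb E\hat\mu,\mu),\qquad \mathrm{Risk}=\sup_\mu\mathbb E\,W(\hat\mu,\mu).$$
Here $W(\nu,\mu)$ is the $L^1$ distance between the distribution functions. Equivalently, it is the supremum of $\int\varphi\,d(\nu-\mu)$ over $1$-Lipschitz $\varphi$. We also use it for signed measures of mass one.

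Let $B_R$ and $B_{\rm int}$ be the infimum of the bias over $R$-seed and interactive protocols, respectively.

### 3.2 The Clipped Wavelet Estimator

The estimator of [1] assigns one group of users to each level $j=0,\dots,J$. For i.i.d. samples the groups may be fixed in advance, so it has $R=1$.

Group $j$ uses signed subset selection with subset size $m$. For $\epsilon\le1$ the law of a report is within a factor $e$ of uniform, so both response probabilities in [1] have order $m2^{-j}$. Their tuning rules then give $m\asymp2^j$ and groups of size $\Theta(n/(J+1))$. We assume that $n/(J+1)$ exceeds a large constant, since otherwise our bounds are trivial.

Thus $\mu(I_-)-\mu(I_+)$ is estimated by an average of independent unbiased terms of size $O(1/\epsilon)$. Write its error as $2\xi_I$. The errors at different levels are independent, and
$$\mathbb E\xi_I=0,\qquad \mathbb E\xi_I^2\le\sigma^2/2,\qquad \sigma\asymp\sqrt{J+1}/K. \tag{1}$$
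The raw estimate gives $I$ the mass $N_I=\mu(I)+Z_I$, where $Z_{[0,1]}=0$ and $Z_{I_\mp}=Z_I/2\pm\xi_I$. Hence $\mathbb EZ_I^2\le\sigma^2$.

Clipping produces masses $M_I$ from the top down, starting from $M_{[0,1]}=1$. The children of $I$ are offered $M_I/2\pm(N_{I_-}-N_{I_+})/2$. If one offer is negative, that child receives $0$ and its sibling receives $M_I$. The output is uniform inside each cell of level $J+1$. This is the post-processing of [1], applied at every level, with the previous density evaluated inside the cell.

## 4. Our Proposal

### 4.1 Intuition

We describe the output by a random walk down the dyadic tree. When both children are clearly occupied, the walk chooses between them in proportion to their estimated masses. When one child looks nearly empty, the walk usually takes the other. With a small probability it stays, consults more accurate data, and gives up some final resolution in exchange.

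Walks that give up much resolution carry little mass. The data they need can therefore be collected for only a few values of the seed, and their mass can be scaled up when those values occur.

### 4.2 Encoding and Perturbation

A user whose sample lies in part $a$ of a partition into $d$ parts reports $y\in\{-1,1\}^d$ with probability $2^{-d}(1+y_a\tanh(\epsilon/2))$. This is $\epsilon$-LDP. It is the randomizer of [1] with $m=d$. The average of $y/\tanh(\epsilon/2)$ over $n'$ users estimates the mass of each part without bias, with variance $O(1/(n'\epsilon^2))$.

Fix $L\ge2$ and let $D=\lceil\log_2L\rceil$. Put $p_I=\gamma\mu(I)$, where $\gamma\ge1$. Only the appendix uses $\gamma>1$.

A *table* consists of $2D$ independent arrays $u^t,v^t$ for $1\le t\le D$. Each array is indexed by the cells of levels $1,\dots,D$, and
$$\mathbb Eu^t_I=\mathbb Ev^t_I=p_I,\qquad \operatorname{Var}u_I^t,\ \operatorname{Var}v^t_I\le\sigma_t^2=O(t^3/L^2). \tag{2}$$
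We first define the walk on a full table. The protocol will collect only part of it.

### 4.3 Aggregation

Let $\tau_t=2^{3t/5}/L$. A state consists of a cell $I$, an integer *fuel* $t$, a number $\kappa\in(0,1]$, and a marked child $A$ of $I$. The other child is $B$. The walk starts with $I=[0,1]$, $t=D$ and $\kappa=1$.

To *move* to a child is to replace $I$ by that child, $t$ by $t-1$, and $\kappa$ by $1$. To *stay* with parameter $\kappa'$ is to keep $I$ and $A$, replace $t$ by $\lfloor4t/5\rfloor$, and replace $\kappa$ by $\kappa'$.

**Algorithm 1 (one step).** If $t=0$, output the midpoint of $I$. Otherwise write $u=u^t$, $v=v^t$ and do the following.

1. If $\kappa=1$, mark as $A$ the child with the smaller value of $u$, breaking ties to the left.
2. If $u_A\ge\tau_t$, let $\hat\theta=v_A/(v_A+v_B)$, or $0$ if the denominator vanishes. Move to $A$ with probability $\hat\theta/\kappa$, truncated to $[0,1]$. Otherwise move to $B$.
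3. If $u_A<\tau_t$, let
$$\kappa'=\min\Big\{\kappa,\ \frac{4\tau_t}{\max(u_A+u_B,\,4\tau_t)}\Big\}.$$
Stay with parameter $\kappa'$ with probability $\min\{\kappa'/\kappa,\ 6\tau_t/P\}$. Otherwise move to $B$. Here $P$ is the probability, given the table, of the trajectory so far.

We call the term $6\tau_t/P$ the *cap*. A cell of level $j$ has *height* $k=D-j$, and the *floor* of a state is $f=k-t$. The floor starts at $0$. A move preserves it, and a stay at fuel $t$ raises it by $\lceil t/5\rceil$. The final floor equals the height of the final cell.

### 4.4 Sample Allocation

Let $J=\lceil\log_2K\rceil$, and set
$$w=\max\{w_0,\lceil2(J+1)/R\rceil\},\qquad L=K/\sqrt w,$$
where $w_0$ is the absolute constant of Lemma 4. We may assume that $L$ exceeds a large constant, since otherwise any output has bias $O(1/L)$.

*Window* $r$ is the set of floors in $[rw,(r+1)w)$. Given the table, let $G_r$ be the sub-probability law of the output on the event that the final floor lies in window $r$. Write $|G_r|$ for its mass.

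The seed is uniform on $R$ values. To each $r$ with $1\le r\le D/w$ we assign $\lceil R4^{-r}\rceil$ of these values, and we let $\pi_r$ be their total probability. This uses at most $R/3+R/2$ values.

The protocol collects the table entries needed for $G_0$. If the seed is assigned to $r$, it also collects those needed for $G_r$ and sets $H=G_r/\pi_r$. For an unassigned seed it sets $H=0$. The output is
$$\hat\mu=H+(1-|H|)\frac{G_0}{|G_0|}. \tag{3}$$

There are enough users for this. A trajectory with final floor $f$ can have fuel $t$ only at a height in $[f,f+t]$. So the two windows need at most $2(w+t)\le4wt$ levels from each of $u^t$ and $v^t$. Give each such level its own group of $\lfloor n/(16wt^3)\rfloor$ users. The total is at most $\frac n2\sum_tt^{-2}<n$. The groups are nonempty because $n/w\ge L^2\ge16D^3$. By Section 4.2, the collected entries satisfy (2).

## 5. Theoretical Analysis

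### 5.1 The Error of Clipping

**Lemma 1.** *Under (1), the clipped estimator satisfies*
$$\mathrm{Bias}\lesssim\sigma+2^{-J},\qquad \mathrm{Risk}\lesssim\sigma\sqrt{J+1}+2^{-J}.$$

*Proof.* Assume $\sigma<1$, and write $p_I=\mu(I)$. Call a cell of level at most $J$ *open* if $M_I>0$ and $p_I>\sigma$. The root is open, and so is every ancestor of an open cell. Let $\mathcal C$ be the set of children of open cells. Its non-open members form a partition $\mathcal A$ of $[0,1]$.

We compare $\hat\mu$ with the signed measure
$$\nu=\mu+\sum_{I\text{ open}}\xi_I(\lambda_{I_-}-\lambda_{I_+}).$$
Whether $I$ is open is decided by coarser levels, so $\mathbb E\nu=\mu$. At any point, the distribution function of $\nu-\mu$ is a sum of $J+1$ martingale differences, each of variance at most $\sigma^2$. Hence $\mathbb EW(\nu,\mu)\le\sigma\sqrt{J+1}$. Both claims now follow if we show $\mathbb EW(\hat\mu,\nu)\lesssim\sigma+2^{-J}$.

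Define
$$E_I=N_I-M_I,\qquad U_I=|Z_I|\,\mathbf 1(|Z_I|>p_I/2),$$
$$\Gamma=\sum_{I\in\mathcal C}|I||E_I|,\qquad U=\sum_{I\in\mathcal C}|I|U_I.$$
For $I\in\mathcal C$ we have $\nu(I)=N_I$. On $I\in\mathcal A$, the measure $\nu$ equals $\mu+Z_I\lambda_I$. Split $[0,x]$ into the left siblings along the path to $x$ and a piece of one cell of $\mathcal A$. Integrating over $x$ gives
$$W(\hat\mu,\nu)\le\Gamma+\sum_{I\in\mathcal A}|I|(M_I+p_I+|Z_I|). \tag{4}$$

*Bounding $\Gamma$.* Let $I$ be open with $E_I\ge0$, as holds at the root. A child $C$ is offered $N_C-E_I/2$. If both offers are positive, both children have $E_C=E_I/2$. Otherwise one child has $M_C=0$ and $E_C=N_C\le E_I/2$, and its sibling $C'$ has $E_{C'}=E_I-N_C\ge0$.

By induction, $E_I\ge0$ on all open cells. Since $\max(-N_C,0)\le U_C$, in both cases
$$|E_{I_-}|+|E_{I_+}|\le E_I+2U_{I_-}+2U_{I_+}.$$
Multiply by $|I|/2$ and sum over open cells. As $E_{[0,1]}=0$, we get $\Gamma\le\Gamma/2+2U$, so $\Gamma\le4U$.

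*Bounding the sum in (4).* We have $|Z_I|\le p_I/2+U_I$, so
$$M_I+p_I+|Z_I|\le3p_I+2U_I+|E_I|.$$
A cell of $\mathcal A$ has $p_I\le\sigma$, or level $J+1$, or $M_I=0$. In the last case $p_I\le|E_I|+|Z_I|$, which gives $p_I\le2|E_I|+2U_I$. Therefore $\sum_{\mathcal A}|I|p_I\le\sigma+2^{-J-1}+2\Gamma+2U$, and
$$W(\hat\mu,\nu)\le40U+3\sigma+3\cdot2^{-J-1}.$$

*Bounding $\mathbb EU$.* We have $\mathbb EU_I\le\min(\sigma,2\sigma^2/p_I)$, and only cells whose parent has mass above $\sigma$ can contribute. Those with $p_I\le\sigma$ are disjoint and contribute at most $\sigma$.

For $i\ge0$, a cell with mass in $(2^i\sigma,2^{i+1}\sigma]$ has at most one child with mass in that range. These cells therefore form chains with disjoint tops, and their total length is at most $2$. Hence $\mathbb EU\le\sigma+\sum_{i\ge0}4\sigma2^{-i}=9\sigma$. ∎

### 5.2 The Error of the Walk

Let $\eta_t=1/(20t^2)$. A step at fuel $t$ is *good* if $u_A,u_B,v_A,v_B$ are all within $\eta_t\tau_t$ of their means. A trajectory, complete or partial, is good if all its steps are good.

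For a state $s$, put $\theta=p_A/p_I$ and
$$\nu_s=\frac\theta\kappa\,\mu_A+\Big(1-\frac\theta\kappa\Big)\mu_B.$$
This is the law that the rest of the walk should produce. It equals $\mu_I$ when $\kappa=1$.

**Lemma 2.** *Fix any table.*

1. *Every state reached with positive probability by a good trajectory has $p_I>0$. It has either $\kappa=1$ or $\kappa p_I\ge\max(2p_A,\tau_t)$. In particular, $\nu_s$ is a probability measure.*
2. *The probability of entering $I$ by a good trajectory is at most $1.3\,\mu(I)$.*
3. *The good trajectories that end with a stay at $I$ from fuel $t$ have total probability at most $6\tau_t$. The cap does not alter the probability of any good trajectory.*

*Proof.* First run the walk without the cap. Consider a good step from a state $s$ satisfying part 1, and write $\tau=\tau_t$ and $\eta=\eta_t$.

In case 3 of the algorithm, $p_A\le1.05\tau$ and $|u_A+u_B-p_I|\le\tau/10$. Thus
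$$\kappa'p_I\le4.1\tau. \tag{5}$$
If $\kappa'<\kappa$, then $u_A+u_B>4\tau$ and $\kappa'p_I\ge3.9\tau\ge2p_A$. If $\kappa'=\kappa$, part 1 persists because the threshold decreases. For the state $s'$ after a stay, comparing the coefficients of $\mu_A$ gives
$$\nu_s=\frac{\kappa'}\kappa\,\nu_{s'}+\Big(1-\frac{\kappa'}\kappa\Big)\mu_B. \tag{6}$$

In case 2, $p_A\ge0.95\tau$. Also $p_B\ge0.95\tau$, by the marking rule if $\kappa=1$ and by part 1 if $\kappa<1$. So $\hat\theta/\theta$ and $(1-\hat\theta)/(1-\theta)$ both lie in $[1-3\eta,1+3\eta]$. When $\kappa<1$ we have $\theta/\kappa\le1/2$. It follows that no truncation occurs, and that each transition probability is at most $1+3\eta$ times the corresponding weight in $\nu_s$.

In both cases part 1 is preserved, and
$$\sum_{s'}\mathrm P(s\to s')\,\nu_{s'}\le(1+3\eta_t)\,\nu_s$$
as measures. The fuel strictly decreases, and $\prod_t(1+3\eta_t)<1.3$. Iterating the inequality until the walk enters $I$, and evaluating it on $I$, proves part 2.

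After entering $I$, the probabilities of consecutive stays multiply to the latest $\kappa'$. By part 2 and (5), the total in part 3 is at most $1.3\cdot4.1\,\tau_t<6\tau_t$. In particular each of these trajectories has probability below $6\tau_t$. By induction on the length, restoring the cap changes no good trajectory. ∎

**Lemma 3.** *Averaged over the table, the law of the output $Y$ of the walk is within $O(1/L)$ of $\mu$ in Wasserstein distance.*

*Proof.* Fix a $1$-Lipschitz function $\varphi$. Track the value $\int\varphi\,d\nu_s$ while the trajectory is good. Replace it by $\varphi(Y)$ at the first bad step, or when the walk ends. The value starts at $\int\varphi\,d\mu$ and finishes at $\varphi(Y)$. A change made at cell $I$ has size at most $|I|$.

*One step.* Condition on a good past leading to a state with fuel $t\ge1$. The arrays $u^t,v^t$ are independent of this past. By Chebyshev's inequality, the step is bad with probability $O(\delta_t)$, where
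$$\delta_t=\frac{\sigma_t^2}{\eta_t^2\tau_t^2}\lesssim t^7\,2^{-6t/5}.$$
By (6), a good step in case 3 has zero expected change.

For case 2, condition also on good values of $u$. Put $x=v_A-p_A$ and $y=v_A+v_B-p_I$. When $v$ is good,
$$\hat\theta-\theta=\frac{x-\theta y}{p_I}-\frac{(x-\theta y)\,y}{p_I(v_A+v_B)}.$$
The first term has mean zero. By Cauchy–Schwarz on the bad event, its expectation over the good event is $O(\sigma_t^2/(\eta_t\tau_tp_I))$. The second term obeys the same bound, since $v_A+v_B\ge\tau_t$ on the good event. Because $\kappa p_I\ge\tau_t$,
$$\big|\mathbb E[(\hat\theta/\kappa-\theta/\kappa)\mathbf 1(v\text{ good})]\big|\lesssim\delta_t.$$
So in every case the expected change is $O(|I|\delta_t)$.

*Summing the steps.* At floor $f$ and fuel $t$, we have $|I|=2^{f+t-D}$. The bounds for all steps at floor $f$, including a possible termination, add up to
$$O\Big(2^{f-D}\big(1+\textstyle\sum_tt^72^{-t/5}\big)\Big)=O(2^{f-D}).$$
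The initial floor contributes $O(1/L)$. Every later floor that matters is created by a good stay at some $(I,t)$, and then $2^{f-D}\le2|I|2^{-4t/5}$.

Let $S_t(I)$ be the probability in part 3 of Lemma 2. We have shown
$$\Big|\mathbb E\varphi(Y)-\int\varphi\,d\mu\Big|\lesssim\frac1L+\sum_t2^{-4t/5}\,\mathbb E\sum_I|I|S_t(I). \tag{7}$$

Fix $t$, and call a cell $C$ *light* if $p_C\le2\tau_t$. A good stay requires a light child. So $I$ either lies inside a maximal light cell $C$ or is the parent of one.

A trajectory has fuel $t$ at most once. By part 2 of Lemma 2, the cells inside $C$ contribute at most $2.6\tau_t|C|$ to the inner sum. By part 3, the parent contributes at most $12\tau_t|C|$. Maximal light cells are disjoint, so $\sum_I|I|S_t(I)\le15\tau_t$. Finally,
$$\sum_t2^{-4t/5}\tau_t=\frac1L\sum_t2^{-t/5}=O(1/L),$$
and (7) gives the claim. ∎

### 5.3 The Seed

**Lemma 4.** *There is an absolute integer $w_0$ such that, for $w\ge w_0$ and every table, $|G_r|\le4^{-r}$ for all $r\ge1$. Consequently, (3) is a probability measure and has bias $O(1/L)$.*

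*Proof.* Let $T\ne\emptyset$ be the set of fuels at which a trajectory stays. Let $\Sigma T$ be the sum of its elements, and let $t=\min T$. The last stay takes place at height
$$k=t+\sum_{t'\in T,\ t'>t}\lceil t'/5\rceil.$$
Given the table, the trajectory up to that stay is determined by $T$ and the cell of the stay. There are $2^{D-k}$ such cells. By the cap, the probability of the set $T$ is at most
$$2^{D-k}\cdot6\tau_t\le12\cdot2^{3t/5-k}\le12\cdot2^{-\Sigma T/5}.$$
The final floor is at most $\Sigma T$. So for $f\ge1$, it is at least $f$ with probability at most
$$12\cdot2^{-f/10}\sum_T2^{-\Sigma T/10}\le C_12^{-f/10},\qquad C_1=12\prod_{t\ge1}(1+2^{-t/10})<\infty.$$
Choose $w_0$ with $C_12^{-w_0/10}\le1/4$. Then $|G_r|\le4^{-r}\le\pi_r$ for every window in use. Thus $|H|\le1$ and $|G_0|\ge2/3$, so (3) is a probability measure.

We may regard the collected data as part of a full table that is independent of the seed. Given the table, the average of $H$ over the seed is $\sum_{r\ge1}G_r$, and the average of $1-|H|$ is $|G_0|$. The average of (3) is therefore $\sum_{r\ge0}G_r$, which is exactly the law of the walk. Lemma 3 now applies. ∎

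### 5.4 The Lower Bound

**Lemma 5.** *$B_{\rm int}\gtrsim1/K$, and $B_R\gtrsim\sqrt{\ln K/R}\,/K$.*

*Proof.* Fix a level $j$ and a number $s\le\min(2^{-j-1},1/200)$. For $b\in\{0,1,2\}^{2^j}$, indexed by the cells of level $j$, let
$$\mu^b=\sum_I\Big[s\,b_I\,\lambda_{I_-}+(2^{-j}-s\,b_I)\,\lambda_{I_+}\Big].$$
Fix $I$ and all coordinates except $b_I$. Write $\mathbb E_0,\mathbb E_1,\mathbb E_2$ for expectation under the three values of $b_I$. Call $I$ *hard* if, for every choice of the other coordinates and every statistic $\phi$ with values in $[0,1]$,
$$\mathbb E_1\phi\le\sqrt{2\,\mathbb E_0\phi\;\mathbb E_2\phi}+16s^2. \tag{8}$$

*Hard cells force bias.* Let $\Lambda_I$ be the symmetric tent of height one on $I_-$. Then $\int\Lambda_Id\mu^b=sb_I/2$. Apply (8) to $\phi=\int\Lambda_Id\hat\mu$, and put $h_a=2\mathbb E_a\phi/s$. This gives
$$h_1\le\sqrt{2h_0h_2}+32s.$$
Since $0.9>\sqrt{0.42}+0.16$, some $a\in\{0,1,2\}$ has $|h_a-a|>1/10$.

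Every function $\sum_I\pm|I|\Lambda_I/4$ is $1$-Lipschitz. Hence
$$W(\mathbb E\hat\mu,\mu^b)\ge\sum_I\frac{|I|}4\Big|\int\Lambda_I\,d(\mathbb E\hat\mu-\mu^b)\Big|.$$
If at least half the cells are hard, averaging over uniform $b$ gives $\mathrm{Bias}\ge s/480$.

*A criterion for hardness.* Let $P_0,P_1,P_2$ be the three transcript densities. Each user's factor is affine in $b_I$. So
$$P_0=P_1\prod_i(1-r_i),\qquad P_2=P_1\prod_i(1+r_i),$$
for functions $r_i$ of the transcript with $|r_i|\le s(e^\epsilon-1)\le2s\epsilon$. With $V=\sum_ir_i^2$, we get $P_0P_2\ge(1-V)P_1^2$. By Cauchy–Schwarz on $\{V\le1/2\}$, inequality (8) holds whenever
$$\mathrm P_1(V>1/2)\le16s^2. \tag{9}$$

*Interactive protocols.* Take $j=0$ and $s=1/(200K)$. Then $V\le4s^2K^2<1/2$ always. This proves the first claim, and also the second when $K<16$.

*$R$-seed protocols.* Let $K\ge16$, and put
$$\ell=\lfloor\tfrac12\log_2K\rfloor,\qquad s=\frac{\sqrt{\ell/R}}{20K}.$$
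This $s$ is admissible at every level $j<\ell$.

Fix a user and a seed value. Let $\omega$ be the law of the report under uniform input. Let $q_I$ be the density, with respect to $\omega$, of the report under input law $\lambda_I$. Then $e^{-\epsilon}\le q_I\le e^\epsilon$. For a fixed report, the numbers $q_I$ form a dyadic martingale starting at $1$. By orthogonality of its increments,
$$\sum_{I:\ \text{level}<\ell}|I|\,(q_{I_-}-q_{I_+})^2\le4(e^\epsilon-1)^2\le16\epsilon^2.$$
Let $\mathcal I_I$ be the sum of $\int(q_{I_-}-q_{I_+})^2d\omega$ over all users and all seed values. Then $\sum_I|I|\mathcal I_I\le16RK^2$. So at some level $j<\ell$, at least half the cells have $\mathcal I_I\le32RK^2/\ell$.

Take such a cell and condition on any seed value. The $r_i$ are now independent under $P_1$. Each equals $s(q_{I_-}-q_{I_+})$ divided by that user's report density, which is at least $e^{-1}$. Therefore
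$$\mathbb E_1V\le es^2\mathcal I_I\le\frac{32e}{400}<\frac14,\qquad \operatorname{Var}_1V\le4s^2\,\mathbb E_1V\le s^2.$$
Chebyshev's inequality gives (9), so (8) holds for each seed value. By Cauchy–Schwarz it survives averaging over the seed. Half the cells are therefore hard, and the bias is at least $s/480$. ∎

### 5.5 The Overall Bound

**Theorem 1.** *For all $0<\epsilon\le1$, $K=\epsilon\sqrt n\ge2$ and integers $R\ge1$,*
$$B_R\asymp\frac1K\sqrt{1+\frac{\ln K}R},\qquad B_{\rm int}\asymp\frac1K.$$
*The clipped estimator of [1] with $J=\lceil\log_2K\rceil$ has bias $\Theta(B_1)$ and risk $O(\ln K/K)$.*

*Proof.* Lemma 4 gives $B_R\lesssim\sqrt w/K$, and $w\asymp1+\ln K/R$. Lemma 5 and $B_R\ge B_{\rm int}$ give the matching lower bound. Taking $R\ge\ln K$ gives the upper bound on $B_{\rm int}$. The last statement follows from Lemma 1. ∎

Thus each shared bit reduces the optimal bias by a factor $\sqrt2$, up to an overall constant, until about $\log_2\ln K$ bits have been shared.

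Theorem 1 does not bound the risk of (3), because reweighting can move mass over long distances. One preliminary round lets us do the reweighting locally.

**Theorem 2.** *There is a two-round $\epsilon$-LDP protocol, in which each user reports at most once, with*
$$\mathrm{Bias}=O(1/K)\qquad\text{and}\qquad\mathrm{Risk}=O(\ln K/K).$$

The proof is in Appendix A.

## 6. Related Work

### 6.1 Numerical Data and Wavelets

Haar wavelets were used for central privacy in [3] and for locally private range queries in [4]. The square wave mechanism [5] is another approach to numerical distributions. The local protocols of [1, 4, 5] need no shared seed, so Lemma 5 with $R=1$ applies to every post-processing of their reports into a distribution. He, Vershynin and Zhu [6] bound the risk of top-down nonnegative consistency in the central model.

The information budget shared across scales in Lemma 5 is a known device [7, 8]. Liu, Chang and Hu [2] use it to obtain sharp logarithmic factors in the risk. Lower bounds on risk do not bound the bias, which is why we combine the budget with inequality (8).

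### 6.2 Calibration and Sampling

Bias caused by nonnegativity has been studied for centrally private queries [9, 10]. Abowd et al. [11] prove logarithmic accuracy costs for releasing microdata.

Raskhodnikova et al. [12] introduced private sampling in the central model with total variation error. The link between unbiased estimates and exact samples appears there, as does the use of zero-mass points in lower bounds. Takakura et al. [13] study Wasserstein error for a private sampler that is given the distribution itself. In our setting each user holds only one sample.

### 6.3 Debiasing and Shared Randomness

Evaluating a random level and dividing by its probability is the debiasing idea of Rhee and Glynn [14]. It does not in general preserve nonnegativity [15]. Consulting more accurate data only with small probability is familiar from Bernoulli factories [16].

Acharya et al. [17] determine the value of each shared bit in distributed testing. Their lower bound also chooses a perturbation that is hard for all seed values at once.

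## 7. Conclusion

We have determined, up to absolute constants, the Wasserstein bias that nonnegativity forces on locally private estimates on $[0,1]$ for $\epsilon\le1$. Wavelet clipping is optimal among noninteractive protocols without shared randomness, and a very short seed removes its remaining logarithm.

The constants in the seeded construction are large, and we make no claim about its practical performance. We leave open whether a single round can attain both bounds of Theorem 2.

## Appendix A. Proof of Theorem 2

We may assume that $K$ is large. Let $J=\lceil\log_2K\rceil$. Each user first replaces the sample by a uniform point of its cell of level $J+1$. This changes $\mu$ by at most $1/K$ in $W$, and we write $\mu$ for the new law. Split the users into three nearly equal groups.

By Hoeffding's lemma and independence across levels, each error $Z_I$ of the raw estimator in Section 3.2 is sub-Gaussian with variance proxy $O(J/K^2)$. Below level $J+1$ the errors halve at each step. So for $\zeta=C_2J/K$ with a large constant $C_2$, a union bound gives
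$$\mathrm P\Big(\sup_I|Z_I|>\zeta\Big)\le K^{-4},\qquad\mathbb EZ_I^2\le\zeta^2. \tag{10}$$

**Round 1: strata.** The first group supplies raw masses $N_I$. Suppose that all their errors are at most $\zeta$. The opposite event costs at most $K^{-4}$ in both bias and risk. If a later step is then undefined, the server outputs the uniform law.

Call a cell *heavy* if it and all its ancestors have $N_I>4\zeta$. The heavy cells form a finite tree. Call a heavy cell *terminal* if it has no heavy child, and *branching* if it has two. A non-heavy child of a heavy cell has mass at most $5\zeta$. A terminal cell therefore has mass in $[3\zeta,10\zeta]$.

Decompose the tree into maximal paths $I_1\supset\dots\supset I_r$ in which every cell except the last has exactly one heavy child. On each path, start from $a=1$ and find the first $b>a$ with $N_{I_a}-N_{I_b}>3\zeta$. Declare $I_a\setminus I_b$ a stratum, and continue from $a=b$. Such a stratum has mass in $[\zeta,10\zeta]$. The remainder $I_a\setminus I_r$ has mass at most $5\zeta$.

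If $I_r$ is terminal, attach the remainder to it. If $I_r$ is branching, attach the remainder to the leftmost terminal cell inside its right child. The latter assignment is injective, so each terminal cell receives at most two remainders. Each terminal cell together with its remainders is also a stratum.

The strata partition $[0,1]$. For a stratum $S$, let $C_S$ be the largest cell among its terminal cell, if it has one, and the starting cells $I_a$ of its nonempty path pieces. Then $S\subseteq C_S$. The cells $C_S$ are distinct and heavy, and each has a non-heavy child. These children are disjoint. Hence
$$\zeta\le\mu(S)\le20\zeta,\qquad\sum_S|C_S|\le2. \tag{11}$$

**Round 2: weights.** There are at most $1/\zeta\le2^J$ strata. Order them by the left endpoints $x_S$ of the cells $C_S$. Identify them, in this order, with the cells of a dyadic partition of depth at most $J$. The second group runs the raw estimator on these labels.

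This gives unbiased weights $m_S$ that sum to one. Their ordered partial sums have standard deviation $O(J/K)$. By (10) and (11), all weights are nonnegative except with probability $K^{-4}$.

**Round 2: shapes.** The third group runs Section 4 on all the cells $C_S$ at once, each rescaled to $[0,1]$. We take $L=\zeta K$ and one common seed with enough values that $w=w_0$. Each user applies the randomizer of Section 4.2 to the pair consisting of the stratum and the subcell.

After division by $\zeta$, the estimates for $S$ satisfy (2) for the conditional law $\mu_S$, with $\gamma=\mu(S)/\zeta\ge1$. Lemma 4 gives probability measures $\hat\mu_S$ on $C_S$, independent of the weights given round 1, with
$$W(\mathbb E\hat\mu_S,\mu_S)\lesssim\frac{|C_S|}{\zeta K}.$$

**The output.** Let $\tilde\mu=\sum_Sm_S\hat\mu_S$. The server outputs $\tilde\mu$ if all weights are nonnegative, and the uniform law otherwise. By (10), $\sum_S|m_S|$ has $L^2$ norm at most $2$. By Cauchy–Schwarz, the replacement costs $O(K^{-2})$ in both bias and risk. It remains to analyze $\tilde\mu$ given round 1.

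By independence and (11),
$$W(\mathbb E\tilde\mu,\mu)\lesssim\sum_S\mu(S)\frac{|C_S|}{\zeta K}\le\frac{40}K.$$
For the risk, move the mass of each stratum to $x_S$. This gives
$$W(\tilde\mu,\mu)\le\sum_S\big(|m_S|+\mu(S)\big)|C_S|+W\Big(\sum_Sm_S\delta_{x_S},\ \sum_S\mu(S)\delta_{x_S}\Big).$$
The first term has expectation $O(\zeta)$ by (10) and (11). The second has expectation $O(J/K)$ by the bound on partial sums. Averaging over round 1, and using convexity of $W$ for the bias, completes the proof. ∎
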